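# A Short Proof for Short Quartets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erdős, Steel, Székely and Warnow showed that the *Short Quartet Method* reconstructs an evolutionary tree from sequences whose length is governed by the depth of the tree. We give a short, self-contained proof. For a binary Cavender-Farris tree with $n$ leaves and mutation probabilities in $[f,g]$, where $f>0$ and $g$ is bounded away from $1/2$, the method succeeds with probability at least $1-1/n$ from $O(f^{-2}(1-2g)^{-4\,depth(T)}\log n)$ sites. Quartets are resolved by the four-point method, and the sibling test is read as "a witness and no antiwitness". The only outside result used is Hoeffding's inequality.

## 1 Introduction

The correlation between two species decays exponentially with their distance in the evolutionary tree, so short sequences say little about distant pairs. The Short Quartet Method of Erdős, Steel, Székely and Warnow [5] therefore builds the tree from quartets of mutually similar species. Their main result [5, Theorem 12] concerns a binary Cavender-Farris tree $T$ whose mutation probabilities lie in $[f,g]$, with $g$ bounded away from $1/2$. It says that the method recovers $T$ with probability $1-o(1)$ once the sequence length satisfies

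$$k>\frac{c\,\log n}{(1-\sqrt{1-2f})^2\,(1-2g)^{4\,depth(T)}}. \tag{1}$$

The extended abstract [5] contains no proofs. The analysis appeared in two long papers [6, 7], and later work obtained bounds of this kind for other algorithms [3, 4, 11, 12].

We prove (1) for the Short Quartet Method itself, with the same exponent and with no knowledge of $f$, $g$ or the depth given to the method. The sibling test printed in [5] needs a correction, explained in Section 3.1. The proof has three parts:

- A single bound on the errors in the pairwise similarities makes every quartet that the method uses correct (Lemma 3).
- A map defined by medians shows that the method's final check can accept no tree but $T$ (Lemma 5).
- One choice of an edge on a path shows that the sibling test is exact at a suitable threshold (Lemma 6).

## 2 Basics

Let $T$ be an unrooted binary tree with leaves $1,\dots,n$, where $n\ge4$. In the *Cavender-Farris model*, a site receives a state $\pm1$ at some vertex, and the state changes along each edge $e$ independently with probability $p_e$. We assume $0<f\le p_e\le g<1/2$, and we observe $k$ independent sites at the leaves. Logarithms are natural.

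For vertices $x,y$, let $\sigma(x,y)$ be the product of $1-2p_e$ over the path from $x$ to $y$. Then

$$\sigma(x,z)\ge\sigma(x,y)\,\sigma(y,z),\quad\text{with equality if } y \text{ is on the path from } x \text{ to } z. \tag{2}$$

The *similarity* of leaves $a,b$ is $s(a,b)=1-2H(a,b)/k$, where $H$ is the Hamming distance. It is an average of $k$ independent signs, each recording the parity of the number of changes between $a$ and $b$. Each sign has mean $\sigma(a,b)$.

**Definition 1.** An *edi-subtree* is a component left by deleting an edge, rooted at its endpoint of that edge. Two disjoint edi-subtrees are *siblings* if their roots have a common neighbor. For a rooted tree $t$, let $rep(t)$ be the leaf nearest the root, with ties going to the smallest label. The *depth* $d=depth(T)$ is the largest number of edges from the root of $t$ to $rep(t)$, over the edi-subtrees $t$ cut off by internal edges. Deleting both ends of an internal edge leaves four edi-subtrees, and their representatives form the *representative quartet* of that edge.

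Allowing pendant edges in the definition of depth could only increase $d$, so our results hold under that convention too. Put

$$\mu=(1-2g)^{d+2}.$$

If $x$ is an internal vertex, each component $t$ of $T-x$ is a single leaf or is cut off by an internal edge. So $rep(t)$ is within $d+1$ edges of $x$, and

$$\sigma(rep(t),y)\ge\mu\quad\text{if } y \text{ is } x \text{ or a neighbor of } x. \tag{3}$$

We say that a tree *induces* $aa'|bb'$ if some edge separates $a,a'$ from $b,b'$. The *four-point method* (see [2]) chooses the pairing of a quartet with the least sum of corrected distances $-\frac12\log s$. Equivalently, it chooses $aa'|bb'$ when $s(a,a')s(b,b')$ is strictly the largest of the three such products. If there is no strict winner, it chooses a star.

**Definition 2.** For $w>0$, let $Q_w$ be the set of quartets whose six similarities are all at least $w$, each with the topology chosen by the four-point method. Call $w$ *accurate* if $|s(a,b)-\sigma(a,b)|\le fw$ for all distinct leaves $a,b$.

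**Lemma 3.** *If $w$ is accurate, then $T$ induces every topology in $Q_w$.*

*Proof.* Take a quartet in $Q_w$ on which $T$ induces $aa'|bb'$. On its six pairs we have $fw\le fs$, so $(1-f)s\le\sigma\le(1+f)s$. The central path of the quartet contains at least one edge, and so

$$(1-f)^2s(a,b)s(a',b')\le\sigma(a,b)\sigma(a',b')\le(1-2f)^2\sigma(a,a')\sigma(b,b')\le(1-2f)^2(1+f)^2s(a,a')s(b,b').$$

Since $(1-2f)(1+f)<1-f$, we get $s(a,b)s(a',b')<s(a,a')s(b,b')$. Exchanging $b$ and $b'$ handles the third pairing. ∎

## 3 The Short Quartet Method

### 3.1 Short quartet consistency

The consistency algorithm receives a set $Q$ of quartets with topologies and builds a tree from the leaves inward.

**Definition 4.** Let $t_1,t_2$ be disjoint rooted trees. Let $u\in t_1$ and $v\in t_2$ be leaves, and let $z,z'$ be leaves outside both trees. A member $uv|zz'$ of $Q$ is a *witness* for $t_1,t_2$, and a member $uz|vz'$ of $Q$ is an *antiwitness*. The pair *passes the sibling test* if it has a witness with $u=rep(t_1)$ and $v=rep(t_2)$, and has no antiwitness.

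As printed, Axiom 1 of [5] asks only that an antiwitness be accompanied by a witness, which its first condition already guarantees. This cannot be what is meant. In the five-leaf tree with sibling pairs $\{1,2\}$ and $\{4,5\}$, the quartet $13|45$ is a witness for the non-siblings $1$ and $3$. We require that there be no antiwitness, as in the journal version [7].

The algorithm runs as follows.

1. Begin with $n$ rooted trees, one for each leaf.
2. While more than three trees remain, find all pairs that pass the sibling test. Fail if there are none, or if two of them overlap (the output must be binary). Otherwise join each pair under a new root.
3. If two trees remain, join their roots by an edge. If three remain, join their roots to a new vertex. Call the result $U$.
4. Return $U$ if it induces every topology in $Q$ and all its representative quartets belong to $Q$. Otherwise fail.

We first justify the check in step 4. The statement is Theorem 8 of [5].

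**Lemma 5.** *Let $U$ be a binary tree with the same leaves as $T$. If $T$ and $U$ induce the same topology on every representative quartet of $U$, then $U=T$.*

*Proof.* For an edge $xy$ of $U$, let $r(x,y)$ be the representative of the component of $U-xy$ containing $y$. Define a map $\varphi$ from the vertices of $U$ to those of $T$. It fixes the leaves, and it sends an internal vertex $x$ to the median in $T$ of the three leaves $r(x,y)$, where $y$ runs over the neighbors of $x$. (The median is the common vertex of the three paths between them.)

We claim that if $x$ is internal and $y$ is a neighbor of $x$, then $\varphi(y)$ differs from $\varphi(x)$ and lies on the path in $T$ from $\varphi(x)$ to $r(x,y)$. If $y$ is a leaf, this holds because $\varphi(y)=r(x,y)$. Otherwise let $aa'|bb'$ be the representative quartet of $xy$, with $a,a'$ on the side of $x$. The representative of a rooted tree is the representative of one of its two child subtrees, so we may assume $r(y,x)=a$ and $r(x,y)=b$. Then $\varphi(x)$ is the median of $a,a',b$, and $\varphi(y)$ is the median of $a,b,b'$. Since $T$ induces $aa'|bb'$, these are the two ends of the central path of the quartet, and the claim follows.

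Thus the three neighbors of $x$ are sent into three different components of $T-\varphi(x)$. Joining the images of consecutive vertices of a path in $U$ therefore gives a walk in $T$ that never backtracks, which is a path. Hence $\varphi$ does not decrease distances. Both trees have $2n-2$ vertices, so $\varphi$ is a bijection, and $\varphi^{-1}$ takes edges to edges. Both have $2n-3$ edges, so $\varphi$ is an isomorphism fixing the leaves. ∎

Next we show that the sibling test is exact.

**Lemma 6.** *Let $w\le\mu^2/8$ be accurate, and let $Q=Q_w$. Then $Q$ contains every representative quartet of $T$. Moreover, two disjoint edi-subtrees $t_1,t_2$ of $T$, with at least two leaves outside them, pass the sibling test if and only if they are siblings.*

*Proof.* Put $\alpha=\sqrt{w/2}$, so that $\mu\ge4\alpha$ and $\alpha\mu\ge2w$. Similarities are within $fw<w/2$ of their means. So by (2), for distinct leaves $a,b$ and any vertex $x$,

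$$\sigma(a,x)\ge\alpha\ \text{ and }\ \sigma(b,x)\ge\mu\quad\Longrightarrow\quad s(a,b)\ge w. \tag{4}$$

By (3), each leaf $a$ of the representative quartet of an edge $xy$ has $\sigma(a,x)\ge\mu$. Hence that quartet belongs to $Q$.

All topologies in $Q$ are correct by Lemma 3. Let $u=rep(t_1)$ and $v=rep(t_2)$. Let $x_1,\dots,x_m$ be the interior vertices of the path from the root of $t_1$ to the root of $t_2$. We have $m\ge1$ because some leaves lie outside both subtrees, and $m=1$ exactly when they are siblings.

Suppose $m=1$. The third neighbor $y$ of $x_1$ is internal, since at least two leaves lie outside $t_1\cup t_2$. The representative quartet of $x_1y$ is the required witness. The edge $x_1y$ separates $t_1\cup t_2$ from all other leaves, so there is no antiwitness.

Suppose $m\ge2$, and that some witness contains $u$ and $v$. We find an antiwitness. The witness gives $s(u,v)\ge w$, so $\sigma(u,v)\ge w/2=\alpha^2$. By (3), both $\sigma(u,x_1)$ and $\sigma(v,x_m)$ are at least $\alpha$. Choose the largest $i<m$ with

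$$\sigma(u,x_i)\ge\alpha.$$

Then also $\sigma(v,x_{i+1})\ge\alpha$. We know this if $i+1=m$. Otherwise it follows from $\sigma(u,x_{i+1})<\alpha$ and $\sigma(u,x_{i+1})\,\sigma(x_{i+1},v)=\sigma(u,v)\ge\alpha^2$.

Let $z$ and $z'$ be the representatives of the subtrees hanging off the path at $x_i$ and $x_{i+1}$. By (3), each has $\sigma\ge\mu$ to both $x_i$ and $x_{i+1}$. Apply (4) at $x_i$ to the pairs $uz$, $uz'$, $zz'$, and at $x_{i+1}$ to the pairs $vz$, $vz'$. These five similarities are at least $w$, and the sixth, $s(u,v)$, was given by the witness. So the quartet belongs to $Q$. Its topology is $uz|vz'$, which makes it an antiwitness. ∎

**Theorem 7.** *If $w\le\mu^2/8$ is accurate, the consistency algorithm returns $T$ on input $Q_w$.*

*Proof.* We show by induction that the current trees are disjoint edi-subtrees of $T$ covering all leaves. This holds at the start. While at least four remain, shrinking each to a leaf turns $T$ into a binary tree with at least four leaves. In such a tree, sibling pairs of leaves exist and are disjoint. By Lemma 6 they are exactly the pairs that pass the test, so step 2 does not fail and preserves the assertion. At the end, the shrunken tree is an edge or a three-leaf star, so $U=T$. Step 4 accepts it by Lemmas 3 and 6. ∎

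### 3.2 The entire method

The *Short Quartet Method* runs the consistency algorithm on $Q_w$ for $w=1/2,1/4,1/8,\dots$ and outputs the first tree returned. It gives up when $w<1/k$. It runs in polynomial time and uses only the sequences. We can now prove the main result.

**Theorem 8.** *Let $k$ sites evolve under the Cavender-Farris model on a binary tree $T$ with $n\ge4$ leaves and depth $d$, with $0<f\le p_e\le g<1/2$ on every edge. The Short Quartet Method, as specified above, fails to return $T$ with probability at most*

$$n^2\exp\!\big(-kf^2(1-2g)^{4d+8}/512\big). \tag{5}$$

*In particular, let $f$ and $g$ depend on $n$, with $1-2g\ge\lambda_0$ for a constant $\lambda_0>0$. If (1) holds with $c=6144/\lambda_0^8$, the method returns $T$ with probability at least $1-1/n$.*

*Proof.* Let $w$ be the power of $1/2$ with $\mu^2/16<w\le\mu^2/8$. Hoeffding's inequality [8] states that an average of $k$ independent variables in $[-1,1]$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-k\varepsilon^2/2}$. Take $\varepsilon=fw$ and sum over the pairs of leaves. The probability that $w$ is not accurate is then at most (5). We may assume that (5) is less than $1$. This forces $k>512/\mu^4>1/w$, so the search does not give up before reaching $w$.

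Suppose $w$ is accurate. If the search reaches $w$, it returns $T$ by Theorem 7. If it stops at some $w'>w$ with a tree $U$, then by step 4 the representative quartets of $U$ lie in $Q_{w'}\subseteq Q_w$, with the topologies that $U$ induces. By Lemma 3, $T$ induces the same topologies, so $U=T$ by Lemma 5.

Finally, $1-\sqrt{1-2f}\le2f$, so (1) gives

$$kf^2(1-2g)^{4d+8}>\tfrac14c\lambda_0^8\log n=3\cdot512\log n.$$

Hence (5) is less than $1/n$. ∎

**Remark.** Theorem 8 also holds if the sibling test accepts a witness with arbitrary leaves $u\in t_1$ and $v\in t_2$. The case $m\ge2$ of Lemma 6 used only that $s(u,v)\ge w$, $\sigma(u,x_1)\ge\alpha$ and $\sigma(v,x_m)\ge\alpha$. If $\sigma(u,x_1)<\alpha$, then $\sigma(v,x_1)>\alpha$, so (4) gives $s(rep(t_1),v)\ge w$ and we may replace $u$ by $rep(t_1)$. The same then applies to $v$.

## 4 Comparison with Earlier Analyses

The closest work is that of Erdős, Steel, Székely and Warnow [5, 6, 7]. The method and the bound (1) are theirs. So is the plan of finding a threshold at which the quartets are both correct and numerous enough, and then checking uniqueness. Our contribution is a short argument for each step.

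- **Probability.** We use one event, concerning pairs of leaves at one threshold. Comparing products of similarities replaces the error analysis of logarithmic distances on quartets. Everything after Hoeffding's inequality is deterministic.
- **Uniqueness.** In [6], representative quartets are shown to determine the tree through their closure under dyadic inference rules. Lemma 5 instead writes down the isomorphism, with no inference rules and no induction. More general criteria for $n-3$ quartets to determine a tree appear in [1, 10]. Describing each internal vertex by a triple of leaves is a familiar device [3, 9].
- **Siblings.** The witnesses, the antiwitnesses and the quartets needed by the final check all come from the single implication (4). The antiwitness inherits its one possibly borderline pair from the witness, so we never have to decide which borderline pairs survive the threshold. The idea of finding a useful leaf near the middle of a path is not new: it appears, within a case analysis, in Csűrös and Kao [3, Lemma 3.5].

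Later analyses concern other algorithms, and so do not give Theorem 8. Csűrös and Kao [3] also reach the exponent $4d+8$, for an insertion algorithm whose proof must track errors in estimated edge lengths as the tree grows. Zhang, Rao and Warnow [12] insert leaves by quartet votes. Mossel [11] and Daskalakis, Mossel and Roch [4] treat the broader problem of recovering a forest. To obtain the whole tree, [4] assumes accurate distances out to twice the chord depth. This can be about $4d$ edges, while the threshold used here corresponds to about $2d$.

## References

1. S. Böcker, A. W. M. Dress and M. A. Steel, Patching up X-trees, *Annals of Combinatorics* **3** (1999), 1–12.
2. P. Buneman, The recovery of trees from measures of dissimilarity, in *Mathematics in the Archaeological and Historical Sciences*, Edinburgh University Press, 1971, 387–395.
3. M. Csűrös and M.-Y. Kao, Provably fast and accurate recovery of evolutionary trees through harmonic greedy triplets, *SIAM J. Comput.* **31** (2001); arXiv:cs/0011038.
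4. C. Daskalakis, E. Mossel and S. Roch, Phylogenies without branch bounds: contracting the short, pruning the deep, *SIAM J. Discrete Math.* **25** (2011); arXiv:0801.4190.
5. P. L. Erdős, M. A. Steel, L. A. Székely and T. J. Warnow, Constructing big trees from short sequences, *Proc. ICALP*, 1997.
6. P. L. Erdős, M. A. Steel, L. A. Székely and T. J. Warnow, A few logs suffice to build (almost) all trees (I), *Random Structures and Algorithms* **14** (1999), 153–184.
7. P. L. Erdős, M. A. Steel, L. A. Székely and T. J. Warnow, A few logs suffice to build (almost) all trees: Part II, *Theoretical Computer Science* **221** (1999), 77–118.
8. W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* **58** (1963), 13–30.
9. K. T. Huber and M. Steel, Reconstructing fully-resolved trees from triplet cover distances, arXiv:1209.2391.
10. E. Moan and J. Rusinko, Combinatorics of linked systems of quartet trees, arXiv:1405.2464.
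11. E. Mossel, Distorted metrics on trees and phylogenetic forests, arXiv:math/0403508.
12. Q. Zhang, S. Rao and T. Warnow, Constrained incremental tree building: new absolute fast converging phylogeny estimation methods with improved scalability and accuracy, *Algorithms for Molecular Biology* **14** (2019).
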